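# Habituation Nearly Squares the Span of a Noisy Leaky Memory for Irregular Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banks of habituation units retain any input history when read exactly, but so do banks of linear leaky integrators. We compare the two when each of $N$ units is read once through fixed, independent noise. For irregular spike trains, such as Poisson or jittered regular trains, $N=\exp(O(\sqrt{n\log n}))$ habituation units with randomly assigned parameters determine the times of the last $n$ spikes. No choice of parameters or readout improves this order for Poisson trains at accuracy $n^{-2}$, or for the class of irregular trains at a small fixed accuracy. Linear leaky integrators and low order gamma memories need $\exp(\Omega(n))$ units on a jittered regular train. Habituation thus raises the span of a leaky memory from $O(\log N)$ to order $(\log N)^2/\log\log N$.

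We also find the order of $\log N$, at polynomial accuracy, for units depleted exponentially by irregular pulses on $d\le n$ channels. Polynomially many units suffice when $d\ge n^{\epsilon}$. Irregularity cannot be dropped, but it can be supplied by adding a little noise to the input. For the original Euler form of the unit with graded input, we prove a gain in stored information but not recall.

**Keywords:** dynamic neural networks, habituation, synaptic depression, complete memory, noise, memory capacity

## 1 INTRODUCTION

Many networks for temporal classification consist of a short term memory followed by a static readout. The memory may be a delay line, a gamma filter [5], or a bank of leaky integrators [3], [22]. Stiles and Ghosh [16] proposed a nonlinear memory, derived from the habituation model of Wang and Arbib [20]. Each unit obeys

$$W(t+1)=W(t)+\tau\big(\alpha(1-W(t))-W(t)I(t)\big),\tag{1}$$

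where $I(t)\in[0,1]$ is the input, $\alpha,\tau>0$ and $\alpha\tau+\tau<1$. The same mechanism describes depressing synapses [19]. Input dependent decay is also the basis of selective state space models [9].

Stiles and Ghosh proved that these units form a *complete memory*: any two input histories are distinguished by some unit. Universal approximation follows [13], [16], [17]. They observed, however, that linear leaky integrators are complete as well, so completeness gives no reason to prefer habituation. They left the relative efficiency of memory structures open, and reported that randomly assigned parameters work well.

Efficiency depends on the precision with which units can be read. The noise limited memory of linear networks is studied in [7] and [21]. Nonlinearity is generally found to reduce memory [4], [10], although coupled nonlinear neurons can gain from error correction [18]. Ran-Milo et al. [15] proved that a linear bank with real decay rates needs exponentially large dimension or weights to imitate a long delay. They left the theory of input dependent decay open.

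We show that habituation improves noise limited memory by more than any polynomial factor in the number of units, and we find the order of the exponent. The reason is geometric. A leaky integrator sees spikes as points on a line. A habituation unit also weights each spike by its rank, so it sees points in a plane. Resolving $n$ points takes moments of order about $n$ on a line, but only about $\sqrt n$ in a plane if the points are irregular.

The closest mathematical work is on the multivariate Prony method [11] and on super-resolution, where points in general position are known to be easier to resolve than collinear ones [6], [12]. Here we need bounds uniform in $n$, for infinitely many points with one coordinate that is not random. We combine the matrix products of Potapov [14] with the leave-one-out idea of smoothed analysis [1]. Our lower bounds use the integration by parts that underlies the van Trees inequality [8].

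In Section 2 we describe the memory and state its capacity. In Section 3 we compare it with linear memories, and in Section 4 we draw conclusions. Proofs are in the Appendix.

## 2 A HABITUATION MEMORY READ THROUGH NOISE

### 2.1 General Structure

An input is a sequence $x_1,x_2,\dots$ in $[0,\infty)^d$, listed from the most recent backward. Let $S_k=x_1+\dots+x_k$. A *habituation unit* has parameters $q\in[0,1)$ and $a\in[0,\infty)^d$. It responds to a new input $x$ by $U\leftarrow e^{-a\cdot x}(qU+1-q)$, so its current value is

$$U(q,a)=(1-q)\sum_{k\ge1}q^{k-1}e^{-a\cdot S_k}\in[0,1].\tag{2}$$

This covers two situations.

(i) *Spike trains.* Let $d=1$, and let $S_k$ be the age of the $k$th most recent spike. Each spike multiplies a synaptic strength $W$ by $q$, and $W$ recovers toward one at rate $a$. Then $U=1-W$. This is exactly Equation 1 with binary input and time step $\Delta$, where $e^{-a\Delta}=1-\alpha\tau$ and $1-q=\tau/(1-\alpha\tau)$.

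(ii) *Graded pulses.* Let $x_k$ be the amplitudes on $d$ channels at the $k$th most recent sample. The strength $W=U$ recovers by the fraction $1-q$ between samples, and each sample depletes it by the factor $e^{-a\cdot x}$. Equation 1 with graded input agrees with this rule only to first order, and is treated in Section 3.2.

A *reading* of a unit with value $u$ is either $u$ plus Gaussian noise of fixed variance $\sigma^2>0$, or a single bit with mean $u$. A *bank* consists of $N$ units, each read once, with independent noise. A *readout* is any function of the readings and the parameters. It *recalls the input to within $\delta$* if it estimates every coordinate of $S_1,\dots,S_n$ with error at most $\delta$.

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may depend on $\sigma$ and on the constant $\kappa$ below. They depend on $d$ only where $d$ is said to be fixed.

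### 2.2 Mathematical Properties

We say a random input is *$\kappa$-irregular* if it has the following two properties. First, with probability at least $1-1/n$, all coordinates of $S_{2n}$ are at most $n^\kappa$. Second, for each $k\le n$, each channel $i$, and each function $f$ of the remaining coordinates of $S_1,\dots,S_{2n}$,

$$\Pr\big(|S_{k,i}-f|\le n^{-\kappa}\big)\le n^{-4}.\tag{3}$$

Nothing is assumed about the older past.

For a unit rate Poisson train, $S_k$ is uniform between its neighbors, and the probability in Equation 3 is at most $2n^{-\kappa}$. The discrete time version with spike probability $\Delta=n^{-4}$ per step is also irregular. If the $x_{k,i}$ are independent, at most $b$, and have densities at most $\rho$, the probability is at most $4b\rho^2n^{-\kappa}$. Hence *any* fixed bounded signal becomes irregular when independent uniform noise of polynomially small amplitude is added to it.

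The cost of recall is governed by

$$\Lambda=\Lambda(n,d)=\min_{D=1,2,\dots}\left\{\frac{n}{\binom{d+D}{d}}+D\log n\right\}.\tag{4}$$

For fixed $d$, $\Lambda$ has order $n^{1/(d+1)}(\log n)^{d/(d+1)}$, which is $\sqrt{n\log n}$ when $d=1$. For $d\ge n^\epsilon$, with $\epsilon>0$ fixed, it has order $\log n$.

**Theorem 1** *Fix $\kappa\ge1$ and let $1\le d\le n$. There is a bank of $N\le e^{C\Lambda}$ habituation units, and a readout, that recalls every $\kappa$-irregular input to within $e^{-2\Lambda}$ with probability at least $1-4/n$.*

*For fixed $d$, the parameters $(q,a)$ may be drawn independently and uniformly from $[0,1]^{1+d}$. For fixed $d$ one may instead use $O(n)$ suitably chosen units, each read to $O(\Lambda)$ bits.*

The readout averages readings and then solves $n$ symmetric eigenvalue problems, of size $O(n)$ when $d$ is fixed. It does not need to know the input distribution. The next theorem shows that its cost has the best possible order.

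**Theorem 2** *The following hold for every bank of $N$ habituation units and every readout.*

*(a) Let $1\le d\le n$. Let the $x_{k,i}$ be independent, and either all exponential with mean one or all uniform on $[0,1]$. If $N\le e^{c\Lambda}$, the probability of recall to within $n^{-2}$ tends to zero as $n\to\infty$.*

*(b) There is a $10$-irregular spike train, not depending on the bank, with the following property. If $N\le e^{c\sqrt{n\log n}}$, the probability of recall to within $\delta$ is at most $C\delta$ for every $\delta>0$.*

For fixed $d$, the inputs in part (a) can therefore be recalled over a span of order

$$\frac{(\log N)^{d+1}}{(\log\log N)^{d}}.$$

The exponent $d+1$ is the number of parameters in which the units differ. Tuning those parameters, rather than assigning them at random, gains at most a constant factor in span.

Irregularity is essential to these results.

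**Theorem 3** *There are two spike trains, with all intervals in $[1/2,3/2]$, whose values of $S_n$ differ by $1/2$ and on which every habituation unit takes values differing by at most $e^{-n/\log n}$.*

Telling these trains apart takes $ce^{n/\log n}$ units. Thus adding a little noise to the input, shared by all the units, lowers the worst case cost from at least $ce^{n/\log n}$ to $e^{C\sqrt{n\log n}}$.

## 3 COMPARISON WITH LINEAR MEMORIES

### 3.1 Linear Leaky Memories

A linear unit with kernel $h$ has value $\sum_kh(S_k)$ on a spike train, and $\sum_kh(k)x_k$ on graded samples. We take its reading to be Gaussian.

**Theorem 4** *There are constants $c,C$ with the following property. Consider $N\le e^{cn}$ linear units whose kernels are holomorphic and bounded by $e^{cn}$ on the disc $|t-n/2|\le n/4$. Let $y_k$ be independent and uniform on $[0,1]$. Let the input be either the spike train $S_k=k+y_k$ or the graded signal $x_k=y_k$. Then every readout recalls it to within $\delta$ with probability at most $C\delta$.*

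The hypothesis covers:

- $e^{-at}$ for every $a\ge0$;
- gamma kernels of order at most $cn$, normalized to peak value one;
- $\langle b',e^{At}b\rangle$ for unit vectors $b,b'$, when $A$ is symmetric and negative semidefinite, or when $A$ is any matrix with $\|A\|\le c$.

Both inputs in Theorem 4 are irregular. So on the same signals, these memories have span $O(\log N)$, while habituation attains $c(\log N)^2/\log\log N$.

Two limits of this comparison should be noted. Long delay lines and lightly damped resonators are not covered, and they do much better on sampled inputs. Also, the comparison concerns continuous valued times or amplitudes. Binary sequences of length $n$ are already separated with margin $e^{-C\sqrt n}$ by leaky integrators [2].

### 3.2 The Euler Form with Graded Input

For graded input, Equation 1 does not have the form of Equation 2, and we have not proved recall for it. We can show that it stores far more information than leaky integrators do.

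**Theorem 5** *Let $n$ be a perfect square, and let $x_1,\dots,x_n$ be independent and uniform on $[0,1]$. There is a bank of $N\le e^{C\sqrt n\log n}$ units obeying Equation 1, started at $W=1$, whose readings after these inputs carry at least $n^{3/2}\log n$ nats of information about them. The same number of linear units $\sum_{k\le n}\lambda^kx_k$, with $\lambda\in[0,1]$, carry at most $O(n\log^3n)$ nats.*

## 4 CONCLUSIONS

Completeness does not distinguish habituation from linear leaky memory, but noise does. On irregular spike trains and pulse sequences, the second parameter of a habituation unit nearly squares the span of a bank. With exponential depletion by several channels, each further parameter raises the power of $\log N$ by one. Randomly assigned parameters attain the optimal order, which is consistent with the experience reported in [16].

The results are asymptotic, and we have not optimized the constants. The main question left open is whether Theorem 5 can be strengthened to recall. The corresponding law for inputs from a small alphabet is also open.

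## References

[1] Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. "Smoothed Analysis of Tensor Decompositions," *Proc. STOC*, 2014.

[2] Borwein, P., Erdélyi, T., and Kós, G. "Littlewood-Type Problems on [0,1]," *Proc. London Math. Soc.*, Vol. 79, 1999.

[3] Boyd, S. and Chua, L. "Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series," *IEEE Trans. Circuits and Systems*, Vol. 32, 1985.

[4] Dambre, J., Verstraeten, D., Schrauwen, B., and Massar, S. "Information Processing Capacity of Dynamical Systems," *Scientific Reports*, Vol. 2, 2012.

[5] de Vries, B. and Principe, J. "The Gamma Model: A New Neural Model for Temporal Processing," *Neural Networks*, Vol. 5, 1992.

[6] Diab, N. and Batenkov, D. "Spectra of Multivariate Vandermonde Matrices and Min-max Error Bounds for the High-dimensional Super-resolution Problem," arXiv:2610.24670, 2026.

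[7] Ganguli, S., Huh, D., and Sompolinsky, H. "Memory Traces in Dynamical Systems," *PNAS*, Vol. 105, 2008.

[8] Gill, R. and Levit, B. "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, Vol. 1, 1995.

[9] Gu, A. and Dao, T. "Mamba: Linear-Time Sequence Modeling with Selective State Spaces," arXiv:2312.00752, 2023.

[10] Inubushi, M. and Yoshimura, K. "Reservoir Computing Beyond Memory-Nonlinearity Trade-off," *Scientific Reports*, Vol. 7, 2017.

[11] Kunis, S., Peter, T., Römer, T., and von der Ohe, U. "A Multivariate Generalization of Prony's Method," *Linear Algebra Appl.*, Vol. 490, 2016.

[12] Li, W. "Nonharmonic Multivariate Fourier Transforms and Matrices: Condition Numbers and Hyperplane Geometry," arXiv:2407.10313, 2024.

[13] Maass, W. and Sontag, E. "Neural Systems as Nonlinear Filters," *Neural Computation*, Vol. 12, 2000.

[14] Potapov, V. "The Multiplicative Structure of J-Contractive Matrix Functions," *Trudy Moskov. Mat. Obshch.*, Vol. 4, 1955.

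[15] Ran-Milo, Y., Lumbroso, E., Cohen-Karlik, E., Giryes, R., Globerson, A., and Cohen, N. "Provable Benefits of Complex Parameterizations for Structured State Space Models," *NeurIPS*, 2024.

[16] Stiles, B. and Ghosh, J. "A Habituation Based Neural Network for Spatio-Temporal Classification," University of Texas at Austin.

[17] Stiles, B., Sandberg, I., and Ghosh, J. "Complete Memory Structures for Approximating Nonlinear Discrete-Time Mappings," *IEEE Trans. Neural Networks*, Vol. 8, 1997.

[18] Toyoizumi, T. "Nearly Extensive Sequential Memory Lifetime Achieved by Coupled Nonlinear Neurons," *Neural Computation*, Vol. 24, 2012.

[19] Tsodyks, M. and Markram, H. "The Neural Code Between Neocortical Pyramidal Neurons Depends on Neurotransmitter Release Probability," *PNAS*, Vol. 94, 1997.

[20] Wang, D. and Arbib, M. "Modeling the Dishabituation Hierarchy: the Role of the Primordial Hippocampus," *Biol. Cybern.*, Vol. 67, 1992.

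[21] White, O., Lee, D., and Sompolinsky, H. "Short-Term Memory in Orthogonal Neural Networks," *Phys. Rev. Lett.*, Vol. 92, 2004.

[22] Wu, D. and Sepulchre, R. "A Scale-Space Theory of Memory," arXiv:2611.12316, 2026.

## 5 APPENDIX

### 5.1 Proof of Theorem 1

Let $D$ attain the minimum in Equation 4, and put $J=\binom{d+D}{d}$ and $M=2n$. Since $\log n\le\Lambda\le3\sqrt{n\log n}$, we have $D\le\sqrt n$. Each of $n^D$, $J$ and $e^{n/J}$ is at most $e^{2\Lambda}$. Define the points

$$u_l=e^{-l/M},\qquad v_l=\big(e^{-S_{l,i}/n^\kappa}\big)_{i\le d}\in[0,1]^d.$$

We first construct a function that vanishes at all but one of the first $M$ points.

**Lemma 1** *For each $k\le n$ there is a function $Q(u,v)=\sum_{|\gamma|\le D}Q_\gamma(u)v^\gamma$, depending only on the $v_l$ with $l\le M$ and $l\ne k$, with the following properties. Each $Q_\gamma$ has real Taylor coefficients and is holomorphic and bounded by one on $|u|<2$. Also $Q(u_l,v_l)=0$ for those $l$, and $\sum_\gamma Q_\gamma(u_k)^2\ge e^{-8M/J}$.*

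*Proof of Lemma.* Let $V(v)\in\mathbb R^J$ list the monomials $v^\gamma$. Let $b_l(u)=2(u-u_l)/(4-u_lu)$, so that $|b_l|\le1$ on the disc. Start with the $J\times J$ matrix function $\Theta=I$. For each $l\le M$ other than $k$, let $\pi$ be the orthogonal projection onto a line containing $\Theta(u_l)^TV(v_l)$, and replace $\Theta$ by $\Theta\,(I-\pi+b_l\pi)$.

This step makes $V(v_l)^T\Theta(u_l)=0$ and preserves the earlier identities of this form. It keeps $\|\Theta\|\le1$ and multiplies the determinant by $b_l$. Since $|b_l(u_k)|\ge|k-l|/(2eM)$, the final matrix satisfies

$$|\det\Theta(u_k)|\ge\frac{(k-1)!\,(M-k)!}{(2eM)^{M-1}}\ge(4e^2)^{-(M-1)}\ge e^{-4M}.$$

By Hadamard's inequality, some column of $\Theta(u_k)$ has norm at least $e^{-4M/J}$. Take the $Q_\gamma$ to be the entries of that column of $\Theta$. ∎

**Lemma 2** *With probability at least $1-2/n$, the following hold for all $k\le n$: $v_k\in[e^{-1},1]^d$, and the function of Lemma 1 satisfies $|Q(u_k,v_k)|\ge e^{-C_0\Lambda}$. Here $C_0$ depends only on $\kappa$.*

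*Proof of Lemma.* The first claim follows from the first property of irregularity. For the second, write $f(v)=Q(u_k,v)=\sum f_\gamma v^\gamma$. Choose $\gamma$ to maximize $|f_\gamma|(3dD)^{|\gamma|}$. Then $|f_\gamma|\ge(3dD)^{-D}J^{-1/2}e^{-4M/J}$, and on $[0,1]^d$,

$$\left|\frac{\partial^\gamma f}{\gamma!}-f_\gamma\right|\le\sum_{\gamma'\ne0}|f_{\gamma+\gamma'}|D^{|\gamma'|}\le|f_\gamma|\sum_{r\ge1}3^{-r}=\frac{|f_\gamma|}2.$$

Pass from $f$ to $\partial^\gamma f$ by at most $D$ differentiations, in a fixed order. Consider one step, from $g$ to $\partial_ig$, and put $\ell=n^{-2\kappa}/3$. Regard $g$ as a polynomial in its $i$th variable, with the others fixed at those of $v_k$. Then

$$|\partial_ig(v_k)|\le(D/\ell)\,|g(v_k)|,$$

unless this polynomial is nonzero and $v_{k,i}$ lies within $\ell$ of the real part of one of its at most $D$ roots.

Each such real part is a function of the remaining coordinates. Clipping it to $[e^{-1},1]$ and taking logarithms gives a prediction of $S_{k,i}$ that is correct to within $n^{-\kappa}$ in the exceptional case. Apply Equation 3 and take a union over $k$, steps, channels and roots. The exceptions have total probability at most $nD^2d\,n^{-4}\le1/n$. Outside them, $|f(v_k)|\ge(\ell/D)^D|f_\gamma|/2\ge e^{-C_0\Lambda}$. ∎

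Next we express moments through units. Let $E=\lceil C_1\Lambda\rceil$, with $C_1$ large in terms of $\kappa$, and define

$$\mu=\sum_{l\ge1}u_l^E\,(v_{l,1}\cdots v_{l,d})^{1/d}\,\delta_{(u_l,v_l)}.$$

By Equation 2,

$$\int u^rv^\gamma\,d\mu=\frac q{1-q}\,U(q,a),\qquad q=e^{-(E+r)/M},\quad a_i=\frac{\gamma_i+1/d}{n^\kappa}.\tag{5}$$

Here $q/(1-q)\le M$. We need these moments for $r\le2E+2$ and $|\gamma|\le2D+1$, and there are at most $e^E$ of them. Use $\lceil e^{8E}\rceil$ copies of each unit and average the readings. By Chebyshev's inequality, every moment is then known to within $e^{-3E}$ with probability at least $1-1/n$. Assume this event and that of Lemma 2.

Now we describe the readout. Fix $k\le n$. For real polynomials $P$ of degree at most $E$ in $u$ and total degree at most $D$ in $v$, define

$$\mathcal A(P)=\int(u-u_k)^2P^2d\mu,\qquad \mathcal B(P)=\int P^2d\mu,\qquad \mathcal B_i(P)=\int v_iP^2d\mu.$$

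Let hats denote the same forms computed from the estimated moments. Let $\|P\|$ be the Euclidean norm of the coefficients. Each form is in error by at most $4(E+1)Je^{-3E}\|P\|^2\le e^{-2E}\|P\|^2$. The readout finds a maximizer $P_*$ of

$$\frac{\hat{\mathcal B}(P)}{\hat{\mathcal A}(P)+e^{-E}\|P\|^2},\tag{6}$$

normalizes it so that $\hat{\mathcal B}(P_*)=1$, and estimates $v_{k,i}$ by $\hat{\mathcal B}_i(P_*)$. The denominator is at least $\mathcal A(P)+\frac12e^{-E}\|P\|^2$, so it is positive definite.

To bound the maximum from below, let $P$ be the function of Lemma 1 truncated at degree $E$ in $u$. By Cauchy's estimate, $\|P\|^2\le2J$. On the unit cube, $|P|\le2J$ and $|P-Q|\le J2^{-E}$. The measure $\mu$ has total mass at most $M$. It has mass at most $Me^{-E}$ on the atoms $l>M$, and at least $e^{-E/2-1}$ on the $k$th atom. For large $C_1$ it follows that

$$\mathcal A(P)+e^{-E}\|P\|^2\le e^{-0.95E},\qquad\mathcal B(P)\ge e^{-0.55E}.$$

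So the maximum of Equation 6 is at least $e^{E/3}$. Hence $\mathcal A(P_*)\le e^{-E/3}$ and $\|P_*\|^2\le2e^{2E/3}$, and the forms at $P_*$ are in error by at most $2e^{-4E/3}$.

Since $|u_l-u_k|\ge1/(eM)$ for every $l\ne k$, the measure $P_*^2\mu$ has mass at most $(eM)^2e^{-E/3}$ off the $k$th atom. Its total mass is within $2e^{-4E/3}$ of one. Therefore $|\hat{\mathcal B}_i(P_*)-v_{k,i}|\le e^{-E/4}$. Taking logarithms gives $S_{k,i}$ to within $3n^\kappa e^{-E/4}\le e^{-2\Lambda}$.

Finally, let $d$ be fixed. The number of moments is $O(\Lambda D^d)=O(\Lambda^{d+1}/\log^dn)=O(n)$, and each is needed to $O(\Lambda)$ bits. For random parameters, note that the points in Equation 5 lie in $[0,1]^{1+d}$. Near them, $|\partial U/\partial q|\le2/(1-q)$ and $|\partial U/\partial a_i|\le1/a_i$ are at most $n^{C}$. Draw $\lceil e^{(4d+13)E}\rceil$ units. With probability at least $1-1/n$, each required point has at least $e^{8E}$ units within $e^{-4E}$ of it in every coordinate. Averaging their readings gives the same moment accuracy, and the proof is complete.

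### 5.2 Proof of Theorem 2(a)

Theorems 2 and 4 rest on the following lemma.

**Lemma 3** *Let $y$ be uniform on $[0,1]^m$, and let the units have smooth values $U_1(y),\dots,U_N(y)$. Let $\hat y_j$ be any function of the readings, and let $Z$ be a smooth vector field on the cube. Then*

$$\mathbb E\big[Z_j\mathbf 1\{|\hat y_j-y_j|\le\delta\}\big]\le\delta\,\mathbb E\Big[2\sum_l\big(|Z_l|+|\partial_lZ_l|\big)+C\sum_i|Z\cdot\nabla U_i|\Big].$$

*Proof of Lemma.* Let $p(\omega|y)$ be the likelihood of the readings $\omega$, and let $\psi$ clip its argument to $[-\delta,\delta]$. The left side equals

$$\iint p(\omega|y)\,Z\cdot\nabla_y\psi\big(y_j-\hat y_j(\omega)\big)\,dy\,d\omega.$$

Integrate by parts in $y$ and use $|\psi|\le\delta$. For either type of reading, $\int|Z\cdot\nabla_yp|\,d\omega\le C\sum_i|Z\cdot\nabla U_i|$. Bound the boundary terms by $|g(0)|+|g(1)|\le\int_0^1(2|g|+|g'|)$. ∎

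If $N\le\sqrt n$, the readings carry $O(\sqrt n)$ nats, and Fano's inequality proves the claim. Otherwise put $L=5\log N$. Then $\log N+2\log n\le L\le5c\Lambda$.

Condition on all coordinates of all $S_k$, except the $S_{k,1}$ with $k$ odd and $n/2<k\le n$. Under either input law, these are then independent and uniform on intervals. Let $\bar x$ be the mean of $x_{k,i}$. With probability tending to one, two things hold:

- At least $m=\lfloor n/10\rfloor$ of the intervals have length at least $1/4$.
- Every coordinate of $R_k=S_k-k\bar x\mathbf 1$ is at most $n^{2/3}$ in absolute value, for all $k\le n$ and throughout the intervals.

Keep $m$ long intervals and condition on the rest. Let these have indices $k_l$ and lengths $s_l$, and parametrize them affinely by $y\in[0,1]^m$.

Consider one unit, and put $\beta=\bar x|a|_1-\log q$, so that $|a|_1\le2\beta$. With $k=k_l$,

$$\partial_lU=-s_l\,a_1(1-q)e^{-\bar x|a|_1}\;e^{-\beta(k-1)}\,e^{-a\cdot R_k}.$$

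If $\beta\ge4L/n$, this is at most $4n^{2/3}\beta e^{-\beta n/3}\le e^{-L}$ in absolute value.

Otherwise $\beta k\le4L$ and $|a\cdot R_k|\le8Ln^{-1/3}$. Replace $e^{-\beta(k-1)}$ by its Taylor polynomial of degree $\lceil20L\rceil$, with error at most $e^{-12L}$. Replace $e^{-a\cdot R_k}$ by its Taylor polynomial of degree $D'=\lceil12L/\log n\rceil$, with error at most $e^{L}n^{-D'/4}\le e^{-2L}$. The resulting error in $\partial_lU$ is at most $e^{-L}$.

In both cases $\nabla U$ is within $e^{-L}$, in each entry, of $G(y)^T\xi$ for a vector $\xi$ that does not depend on $y$. Here $G$ is the $K\times m$ matrix with entries $s_lk_l^rR_{k_l}^\gamma$, for $r\le\lceil20L\rceil$ and $|\gamma|\le D'$. It is the same for all units.

By Equation 4, $\Lambda\le n/\binom{d+D'}d+13L$. For small $c$ this gives

$$K\le22L\binom{d+D'}d\le\frac{44Ln}\Lambda\le\frac m2.$$

For $\eta>0$ define $\Pi=\eta(\eta I+G^TG)^{-1}$. Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\ge m/2$, and $\|\Pi G^T\|\le\sqrt\eta$. Only column $l$ of $G$ depends on $y_l$. So by Cramer's rule each entry of $\Pi$ is a rational function of $y_l$ of degree at most $2D'$. It is bounded by one, so its total variation in $y_l$ is at most $4D'$.

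Apply Lemma 3 with $Z$ equal to column $j$ of $\Pi$, sum over $j$, and let $\eta\to0$. Since $Nm^{3/2}e^{-L}\le1$, we obtain

$$\frac m2\Pr\big(|\hat y_j-y_j|\le\delta\text{ for all }j\big)\le\delta\big(2m^2(1+4D')+C\big).$$

Recall to within $n^{-2}$ gives $\delta=4n^{-2}$. Its probability is therefore $O(D'/n)$, which tends to zero.

### 5.3 Proofs of Theorem 2(b) and Theorem 4

Write $\mathbf e(t)=e^{2\pi it}$. We need two further lemmas.

**Lemma 4** *There is an absolute constant $\epsilon>0$ with the following property. Let $m=BT$ for positive integers with $\epsilon B\ge1$, and fix $j\in\mathbb Z_m$. Let $\mathcal F$ be spanned by the functions*

$$f(k,t)=\mathbf e\big(\nu k/m+\rho(k+t)/B\big),\qquad \nu,\rho\in\mathbb Z,\quad|\nu|\le T/8,\quad|\rho|\le\epsilon B.$$

*There is a smooth vector field $Y$ on $[0,1]^m$ with $Y_j\ge1/2$, $\sum_k|Y_k|\le C$ and $|\partial_kY_k|\le|Y_k|$, such that $\sum_kY_k(y)f(k,y_k)=0$ for all $f\in\mathcal F$.*

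*Proof of Lemma.* Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Define real circulant matrices $\Gamma_0$ and $\Gamma_1$ by their eigenvalues. At frequency $\nu+\rho T$, with $|\nu|\le T/4$ and $|\rho|\le2\epsilon B$, these are

$$\chi(8\nu/T)\,\chi(\rho/\epsilon B)\qquad\text{and}\qquad(2\pi i\rho/B)\,\chi(8\nu/T)\,\chi(\rho/\epsilon B).$$

All other eigenvalues are zero. The listed frequencies are distinct modulo $m$. For $f\in\mathcal F$ we therefore have $\Gamma_0f(\cdot,0)=f(\cdot,0)$ and $f(\cdot,t)=e^{t\Gamma_1}f(\cdot,0)$.

Let $\|t\|$ denote distance to the integers. The kernel of $\Gamma_0$ is a product of two smooth Fourier sums. By Poisson summation its absolute value at $k$ is at most

$$\frac Cm\cdot\frac{T}{(1+T\|k/m\|)^2}\cdot\frac{\epsilon B}{(1+\epsilon B\|k/B\|)^2}.$$

The kernel of $\Gamma_1$ obeys the same bound times $\epsilon$. Summing over blocks of $B$ consecutive $k$ gives $\|\Gamma_0\|\le C$ and $\|\Gamma_1\|\le C\epsilon$ in the maximum row sum norm. Also $|(\Gamma_0)_{jj}|\le C\epsilon$. These constants do not depend on $\epsilon$.

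Let row $k$ of $A(y)$ be row $k$ of $e^{y_k\Gamma_1}$. Then $\|A-I\|\le C\epsilon$, and $(f(k,y_k))_k=Af(\cdot,0)$. Put

$$Y^T=e_j^T(I-\Gamma_0)A^{-1}.$$

This annihilates $\mathcal F$, has bounded $\ell_1$ norm, and has $Y_j\ge1-C\epsilon$. Only row $k$ of $A$ depends on $y_k$, so the identity $\partial_kY^T=-Y^T(\partial_kA)A^{-1}$ gives $|\partial_kY_k|\le C\epsilon|Y_k|$. Now take $\epsilon$ small. ∎

**Lemma 5** *Let $g$ be holomorphic and bounded by one on $|\theta|\le1$, and let $\lambda\ge1$. On $[-1/2,1/2]$, the function $e^{-\lambda\theta^2}g(\theta)$ is within $Ce^{-\lambda/12}$ of a trigonometric polynomial of period one and degree at most $\lambda$.*

*Proof of Lemma.* Replace $g$ by its Taylor polynomial $p$ of degree $\lfloor\lambda/8\rfloor$, with error at most $2\cdot2^{-\lambda/8}$. The function $F=e^{-\lambda\theta^2}p$ satisfies

$$|F(s+it)|\le(\lambda+1)\exp\big(-\tfrac78\lambda s^2+\tfrac98\lambda t^2\big).$$

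So its periodization differs from $F$ on $[-1/2,1/2]$ by at most $C\lambda e^{-7\lambda/32}$. Shifting the contour by $\pm i$ bounds the $\nu$th Fourier coefficient by $C\lambda e^{9\lambda/8-2\pi|\nu|}$. Discard the terms with $|\nu|>\lambda$. ∎

In both proofs below we choose an index $j$ and an even integer $m$. We condition on all $y_k$ outside the window $j-m/2\le k<j+m/2$, which we identify with $\mathbb Z_m$. We put $w(t)=\exp(-\lambda(t-j)^2/m^2)$.

*Proof of Theorem 4.* Let $j=\lfloor n/2\rfloor$, let $m$ be the even integer nearest $n/10$, and take $B=m$, $T=1$ and $\lambda=\epsilon m$.

For the spike train, a unit has $\partial_kU=h'(k+y_k)$. By Cauchy's estimate and Lemma 5, $w(k+t)h'(k+t)$ is within $Ce^{cn-\lambda/12}$ of a member of $\mathcal F$. The field $Z_k=w(k+y_k)Y_k$ therefore satisfies

$$Z_j\ge\tfrac14,\qquad\sum_k\big(|Z_k|+|\partial_kZ_k|\big)\le C,\qquad|Z\cdot\nabla U|\le Ce^{cn-\lambda/12}.$$

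For small $c$, the last bound summed over the bank is at most $C$. Lemma 3 gives $\Pr(|\hat y_j-y_j|\le\delta)\le C\delta$.

For the graded signal, $\partial_kU=h(k)$, and the same argument applies to the constant field $Z_k=w(k)Y_k(0)$. In both cases, recall to within $\delta$ determines $y_j$ to within $2\delta$. ∎

*Proof of Theorem 2(b).* Let $B=\lceil\sqrt{n/\log n}\,\rceil$. With $y_k$ independent and uniform on $[0,1]$, define

$$S_k=20k+B\sin\vartheta_k,\qquad\vartheta_k=2\pi(k+y_k)/B.$$

The $S_k$ are positive, increasing and independent. Each lies in a given interval of length $\ell$ with probability at most $C\sqrt{\ell B}$, so the train is $10$-irregular.

Let $T$ be the largest even integer with $m=BT\le n/10$. Let $j$ be the multiple of $B$ nearest $n/2$, and let $\lambda=T/8$. A unit has

$$\partial_kU=-2\pi a(1-q)\cdot q^{k-1}e^{-20ak}\cdot e^{-aB\sin\vartheta_k}\cos\vartheta_k.$$

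If $a\ge\sqrt{(\log n)/n}$, this is at most $2\pi ae^{-an}\le e^{-\sqrt{n\log n}/2}$ in absolute value on the window.

Otherwise $aB\le2$. Taylor's theorem then puts the last factor, $e^{-aB\sin\vartheta}\cos\vartheta$, within $e^{-c'\sqrt{n\log n}}$ of a trigonometric polynomial in $\vartheta$ of degree at most $\epsilon B$. Here $c'>0$ is absolute. The middle factor is holomorphic in $k$ and bounded by one for $\operatorname{Re}k\ge1$. By Lemma 5, its product with $w(k)$ is within $Ce^{-T/96}$ of a trigonometric polynomial in $k/m$ of degree at most $T/8$.

After decreasing $c'$, in both cases $w(k)\partial_kU$ is within $Ce^{-c'\sqrt{n\log n}}$ of a member of $\mathcal F$. For $c\le c'$, Lemma 3 with $Z_k=w(k)Y_k$ gives $\Pr(|\hat y_j-y_j|\le\delta)\le C\delta$. Since $dS_j/dy_j\ge1$, the claim follows. ∎

### 5.4 Proof of Theorem 3

Let $b=n/(2\log n)$, and define

$$g(z)=\exp\big(1-\cosh((z-n)/b)\big),\qquad S_k^\pm=k\pm\tfrac14(-1)^kg(k).$$

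These trains have the stated intervals, and $g(n)=1$. For $q>0$, the difference between the two values of a unit is

$$\sum_{k\ge1}(-1)^kf(k),\qquad f(z)=2(1-q)q^{z-1}e^{-az}\sinh\big(ag(z)/4\big).$$

On the half strip $\operatorname{Re}z\ge3/2$, $|\operatorname{Im}z|\le b$, we have

$$|g(z)|\le\exp\big(1-\tfrac12\cosh((\operatorname{Re}z-n)/b)\big)<2.$$

Using $|\sinh\zeta|\le|\zeta|e^{|\zeta|}$, we get $|f|\le|g|$ there, for all $a$ and $q$. Likewise $|f(1)|\le g(1)\le e^{-n}$.

The sum over $k\ge2$ is the integral of $f(z)/(2i\sin\pi z)$ around the half strip. The horizontal sides contribute at most $Cbe^{-\pi b}$. On the vertical side, $|\sin\pi z|\ge1$ and $|g|\le e^{-n}$. The total is at most $e^{-n/\log n}$. The case $q=0$ follows by continuity.

### 5.5 Proof of Theorem 5

Let $R=\sqrt n$, $p=1-\alpha\tau$ and $s=\tau/p$. The admissible parameters are exactly $0<p,s<1$. With $P_k=\prod_{l\le k}(1-sx_l)$, Equation 1 gives

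$$W=(1-p)\sum_{k=0}^{n-1}p^kP_k+p^nP_n=1-s\sum_{k=1}^np^kx_kP_{k-1}=\sum_{i,j}m_{ij}(x)\,(1-p)^is^j.$$

Each $m_{ij}$ is an integer polynomial of degree at most $j$, and $|m_{ij}|\le n^{i+j}$.

First we estimate these coefficients. Let $1-p$ and $s$ each range over the values $ln^{-3}/(10R)$, for $1\le l\le10R$. Use $n^{40R}$ units at each grid point. The terms with $\max(i,j)\ge10R$ sum to $O(n^{-20R})$, and the averaged noise has standard deviation $O(n^{-20R})$. Extracting $m_{ij}$ by Lagrange interpolation amplifies errors by at most $n^{3(i+j)}e^{CR}$. So each $m_{ij}$ with $i,j\le R+1$ is estimated with root mean square error at most $n^{-12R}$.

Next we show that their Jacobian has full rank in the $n'=n-R$ variables $x_k$ with $R\nmid k$. Evaluate it at the point where $x_k=1$ if $R\mid k$, and $x_k=0$ otherwise. Perturb those $n'$ variables by a vector with partial sums $\Xi_k$. Then

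$$dW=-s\sum_{b=0}^R(1-s)^bg_b(p),$$

where

$$g_b=(1-p)\sum_{bR\le k<(b+1)R}\Xi_kp^k\quad(b<R),\qquad g_R=\Xi_np^n.$$

Suppose $dm_{ij}=0$ for all $i,j\le R+1$. Since $dW/s$ has degree at most $R$ in $s$, each $g_b$ vanishes to order at least $R+1$ at $p=1$. But $g_b/p^{bR}$ has degree at most $R$. Hence every $\Xi_k$ is zero.

So some list $\mathbf m$ of $n'$ coefficients has a Jacobian determinant $\mathcal J(x)$ that is a nonzero integer polynomial of degree at most $nR$. For every complex $z$ we have $\int_0^1\log|t-z|\,dt\ge-2$. Factoring in one variable at a time, and passing to the leading coefficient, gives $\mathbb E\log|\mathcal J|\ge-2nR$.

Condition on the $x_k$ with $R\mid k$. By Bézout's theorem, $\mathbf m$ has at most $(R+1)^n$ regular preimages at any value. Its conditional differential entropy is therefore at least $-2nR-n\log(R+1)$. Given the readings as well, the entropy is at most $n'\log(\sqrt{2\pi e}\,n^{-12R})$. The difference is a lower bound on the mutual information, and it exceeds $n^{3/2}\log n$.

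For the linear bank, let $H$ be the $N\times n$ matrix with entries $\lambda_i^k$, and put $L=\log(Nn)$. The function $\lambda^z$ is bounded by one on the right half plane. Expand it about the center of each dyadic range of $k$, to degree $O(L)$. This puts $H$ within $e^{-L}$, in each entry, of a matrix of rank $O(L\log n)$. Thus $O(L\log n)$ singular values of $H$ are at most $e^{L/2}$, and the squares of the others sum to at most one. The information is at most

$$\tfrac12\log\det\big(I+H^TH/\sigma^2\big)=O(L^2\log n)=O(n\log^3n).$$

This completes the proof of Theorem 5.
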